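# Few Rankings Suffice for the Smoothed Kendall Kernel with I.I.D. Unimodal Noise

Claude

*Autonomous unpublished manuscript*

## Overview

Jiao and Vert [6] stabilize the Kendall kernel by adding noise to a vector of $n$ scores and averaging the features of the resulting rankings. They approximate this average by Monte Carlo. We ask how many rankings the average really needs.

Sampling reproduces every pairwise feature within $\varepsilon$ using $O(\varepsilon^{-2}\log n)$ rankings. When all items have the same noise law, far fewer can suffice, and their number does not depend on $n$.

- For i.i.d. noise with a unimodal density, $\lceil 64/\varepsilon\rceil$ equally weighted rankings suffice. This is optimal up to the constant.
- With unequal nonnegative weights, $O(\log^3(1/\varepsilon))$ rankings suffice for i.i.d. uniform noise, the noise used in [6]. For i.i.d. Gaussian or Gumbel noise, $O(\log^4(1/\varepsilon))$ suffice. In the worst case $\Omega(\log(1/\varepsilon))$ are needed.
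- For independent unimodal noise whose law depends on the item, the sampling bound is optimal in the worst case up to a factor $\log(1/\varepsilon)$, provided $n\ge\varepsilon^{-2}$.

## Sparse Representations of Rankings with Uncertainty

Let $\Phi(\sigma)=(\operatorname{sgn}(\sigma(i)-\sigma(j)))_{i<j}$ be the Kendall feature map, extended to $\mathbb R^n$ by the same formula. For scores $\mathbf x\in\mathbb R^n$ and a noise vector $\xi$ with independent coordinates, the smoothed map and kernel are

$$\Psi(\mathbf x)=\mathbb E\,\Phi(\mathbf x+\xi),\qquad G(\mathbf x,\mathbf x')=\binom n2^{-1}\Psi(\mathbf x)^\top\Psi(\mathbf x').$$

An *$\varepsilon$-representation of size $D$* consists of $\sigma_1,\dots,\sigma_D\in\mathbb S_n$ and weights $w_d\ge0$ with sum $1$ such that

$$\Big\|\sum_d w_d\Phi(\sigma_d)-\Psi(\mathbf x)\Big\|_\infty\le\varepsilon .$$

It has two readings.

- Given $\varepsilon$-representations of $\mathbf x$ and $\mathbf x'$, the positive definite kernel $\sum_{d,d'}w_dw'_{d'}K_\tau(\sigma_d,\sigma'_{d'})$ is within $2\varepsilon$ of $G(\mathbf x,\mathbf x')$. Here $K_\tau$ is the Kendall kernel.
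- For Gaussian and Gumbel noise, $\Psi(\mathbf x)$ encodes the pairwise probabilities of the Thurstone and Bradley–Terry models. A representation is a population of $D$ voter types that reproduces them.

The bound $O(\varepsilon^{-2}\log n)$ follows from Hoeffding's inequality and is the best earlier bound that we know for these models. Sampling also underlies the sparse approximations of general choice models in [1, 3, 4]. The antithetic estimators of [8], designed for partial rankings, reduce the variance but keep the Monte Carlo rate.

## Orders on the Real Line

Until Theorem 3 the noise is i.i.d. with a density. Let $f$ be the density of $\xi_1-\xi_2$, and put

$$h(\tau)=\mathbb P(\xi_1-\xi_2>\tau).$$

Two scores $s<t$ are reversed by the noise with probability $h(\tau)$, where throughout $\tau=t-s$.

An *order* is a total preorder on $\mathbb R$, so ties are allowed. Its *reversal kernel* $r(s,t)$, for $s<t$, is $1$ if $t$ is ranked below $s$, $\frac12$ if they are tied, and $0$ otherwise. Its *sign kernel* is $1-2r$. The natural order has $r=0$. Any order is the average of two total orders, obtained by breaking its ties increasingly and decreasingly.

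It therefore suffices to find orders with nonnegative weights, of sum at most $1$, such that $\sum_dw_dr_d(s,t)$ is uniformly close to $h(t-s)$. The remaining weight goes to the natural order. Applying the orders to the coordinates of $\mathbf x$ gives a representation with twice that error. Equal coordinates are handled by an arbitrarily small perturbation, since $h$ is continuous. The orders constructed below depend on neither $n$ nor $\mathbf x$.

We use two building blocks.

- A *binning* cuts $\mathbb R$ into half-open cells at a discrete set $C$, keeps the cells in their natural order, and reverses each cell. Its kernel is $\mathbb 1[C\cap(s,t]=\varnothing]$. Random cuts of this kind appear in [10].
- The *triple with threshold $\theta$* consists of the binning with cuts $\theta\mathbb Z$ and two *merges*, one for each parity. A merge keeps the intervals $[q\theta,(q+2)\theta)$, with $q$ of that parity, in their natural order. It sorts each of them by residue modulo $\theta$, tying equal residues. This is a version of the construction showing that semiorders have dimension at most three [9].

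**Lemma 1.** *The reversal kernels of the triple sum to $\mathbb 1[\tau<\theta]+\frac12\mathbb 1[\tau=\theta]$.*

*Proof.* A pair inside one cell is reversed by the binning only. A pair in adjacent cells is affected by one merge only, which reverses it if $\tau<\theta$ and ties it if $\tau=\theta$. Every other pair has $\tau>\theta$ and is unaffected. □

## Equal Weights for Unimodal Noise

**Theorem 1 (Main Theorem).** *Let the noise be i.i.d. with a unimodal density. For all $n$, $\mathbf x$ and $D$, there is a $64/D$-representation of size $D$ with equal weights. For every such noise and every $D$, some $\mathbf x$ admits no equally weighted representation of size $D$ with error below $1/D$.*

*Proof.* With equal weights, the entries lie on a grid of spacing $2/D$. An entry of $\Psi$ can take any value in $(-1,1)$, which proves the last statement.

Write the noise density as $\int_0^\infty\mathbb 1_{I_\lambda}\,d\lambda$ with nested intervals $I_\lambda$. Then

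$$f(\tau)=\iint|I_\lambda\cap(I_\mu+\tau)|\,d\lambda\,d\mu$$

is nonincreasing for $\tau\ge0$, as is known from [5]. Hence $F=D(\frac12-h)$ is continuous and concave on $[0,\infty)$, and rises from $0$ to $D/2$.

A triple spends three orders on one unit of $F$, so triples alone would need $3D/2$ orders. We produce about half of $F$ with binnings, at one order per unit.

*Splitting $F$.* Put $p_0=0$. While $D/2-F(p_{i-1})>8$, let $\gamma_i$ be the least number in $\{2^z:z\in\mathbb Z\}$ such that

$$F(p_{i-1}+8\gamma_i)-F(p_{i-1})\ge8,$$

and put $p_i=p_{i-1}+8\gamma_i$. By concavity and minimality, the $\gamma_i$ are nondecreasing and each increment of $F$ is less than $16$. If there are $N$ steps, then $A=8N$ satisfies $A\ge D/4-4$.

Let $P$ interpolate the values $P(p_i)=8i$ linearly and be constant after $p_N$. The function $F-P$ is nondecreasing along the knots $p_i$ and after $p_N$. Linear interpolation between the knots changes it by at most $16$. It gives a continuous nondecreasing function $E$ that rises from $0$ to $B=D/2-A$.

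*The triples.* For $1\le i\le\lfloor B\rfloor$, let $\theta_i$ be the first point at which $B-E=i-\frac12$. Take the triple with threshold $\theta_i$ and break its ties increasingly. By Lemma 1, these $3\lfloor B\rfloor$ orders reverse a pair $\#\{i:\tau<\theta_i\}$ times. This is within $1$ of $B-E(\tau)$.

*The binnings.* Let $g_1<\dots<g_J$ be the distinct values of the $\gamma_i$. Let $e_j$ be the last knot reached by a step with $\gamma_i=g_j$, and put $e_0=0$. Set $\lambda_j=1/g_j-1/g_{j+1}$, with $1/g_{J+1}=0$. Then

$$P(\tau)=\sum_j\lambda_j\min(\tau,e_j),\qquad e_j-e_{j-1}\ge8g_j,\qquad\lambda_j\ge\frac1{2g_j}.$$

Define integers $m_j$ by $\sum_{i\le j}m_i=\lfloor\sum_{i\le j}\lambda_ie_i\rfloor$. They are positive, sum to $A$, and satisfy $|m_j-\lambda_je_j|<1$.

Let $C_j=g_j\mathbb Z\setminus g_{j+1}\mathbb Z$ for $j<J$, and $C_J=g_J\mathbb Z$. Deal the points of $C_j$ cyclically, from left to right, to $m_j$ binnings. Exactly $\min(m_j,N_j)$ of these binnings have a cut in $(s,t]$, where $N_j=|C_j\cap(s,t]|$. Since the lattices are nested,

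$$\Big|\sum_{i\ge j}(N_i-\lambda_i\tau)\Big|=\Big|\,|g_j\mathbb Z\cap(s,t]|-\tau/g_j\Big|<1 .$$

In particular $|N_j-\lambda_j\tau|<2$.

Choose $j^*$ with $e_{j^*-1}\le\tau<e_{j^*}$, where $e_{J+1}=\infty$. We compare $\min(m_j,N_j)$ with $\lambda_j\min(\tau,e_j)$.

- For $j>j^*$ we have $\lambda_j(e_j-\tau)\ge4$, so $N_j<m_j$. These indices together contribute an error of at most $1$.
- For $j<j^*-1$ we have $\lambda_j(\tau-e_j)\ge4$, so $N_j>m_j$. These also contribute at most $1$ together.
- Each of the two remaining indices contributes at most $2$.

The number of binnings that reverse the pair is therefore within $6$ of $A-P(\tau)$.

Altogether, the number of reversals is within $16+1+6=23$ of $Dh(\tau)$. The number of orders is at most

$$A+3B=3D/2-2A\le D+8.$$

Delete up to eight orders, or add copies of the natural order, to leave exactly $D$. The error in reversal probabilities is then at most $31/D$, and the error in $\Psi$ is at most $62/D$. □

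## Unequal Weights for Analytic Noise

Let $R=\sup\{\tau:h(\tau)>0\}$, possibly infinite, and put $\ell=h/f$ on $[0,R)$. Call the noise *regular* if its density is log-concave and the following holds for some $c_0>0$. For each $\tau\in[0,R)$, some holomorphic function on the disc $|z-\tau|<c_0\ell(\tau)$ agrees with $h$ at the nonnegative real points of the disc and is bounded by $h(\tau)/c_0$.

Regularity does not depend on the scale of the noise. Up to scale, it holds in the following cases.

- *Uniform noise.* Here $h=(1-\tau)^2/2$ and $\ell=(1-\tau)/2$ on $[0,1)$.
- *Gumbel noise.* Here $h=1/(1+e^\tau)$ and $1<\ell\le2$.
- *Gaussian noise.* Here $f\propto e^{-\tau^2/2}$ and $\ell\le\min(2,1/\tau)$. For $|z-\tau|\le\ell(\tau)$ we get $|f(z)|\le e^3f(\tau)$, and so $|h(z)|\le(1+e^3)h(\tau)$.

**Theorem 2.** *Let the noise be i.i.d. and regular, and let $0<\varepsilon<1/2$. For all $n$ and $\mathbf x$, there is an $\varepsilon$-representation of size $O(\log^4(1/\varepsilon))$. If $h$ is a polynomial on $[0,R)$, as for uniform noise, size $O(\log^3(1/\varepsilon))$ suffices. The constants depend only on the noise law. Some $n$ and $\mathbf x$ require size at least $\log_2(1/(2\varepsilon))$.*

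The construction rounds each score to a grid using one of its binary digits, in the spirit of [7]. This reproduces $h$ up to an error of second order in the grid spacing. The ties in the merges have a weight of first order, and we break them so as to cancel the error. The next lemma describes what ties can do.

**Lemma 2.** *Let $B\subset\mathbb R$. Call the following kernels on pairs $s<t$ of $B$ elementary:*

1. *$\mathbb 1_S(s)\mathbb 1_T(t)$, for arbitrary $S,T\subset B$;*
2. *$\pi(s,t)\mathbb 1_I(s)\mathbb 1_J(t)$, where $\pi$ is the sign kernel of a total order, $I,J\subset B$, and either $I=J$ or $I$ lies to the left of $J$.*

*Suppose that $B$ is a tie class of an order of weight $w$. Take a linear combination of $L$ elementary kernels whose absolute coefficients sum to at most $w/10$. It can be added to the weighted reversal kernel by replacing the order with at most $18L+1$ orders of total weight $w$. Pairs not contained in $B$ are unaffected.*

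*Proof.* List orders from lowest to highest. For $U\subset B$, let $\pi_U$ equal $\pi$ on pairs in $U$ and $0$ on the other pairs. It is the average of the sign kernels of two orders:

- $U$ sorted by $\pi$, followed by $B\setminus U$ in increasing order;
- $B\setminus U$ in decreasing order, followed by $U$ sorted by $\pi$.

A kernel of the second kind is $\pi_I$ or $\pi_{I\cup J}-\pi_I-\pi_J$. Taking $\pi$ to be the natural order gives $[U]=\mathbb 1_U\otimes\mathbb 1_U$.

For disjoint $S,T$, average the orders $(S,T,\text{rest})$ and $(\text{rest},S,T)$, with all parts increasing in the first and decreasing in the second. This gives $\alpha=\mathbb 1_S\otimes\mathbb 1_T-\mathbb 1_T\otimes\mathbb 1_S$, and hence

$$\mathbb 1_S\otimes\mathbb 1_T=\tfrac12\big(\alpha+[S\cup T]-[S]-[T]\big).$$

For general $S,T$, use

$$\mathbb 1_S\otimes\mathbb 1_T=\mathbb 1_{S\setminus T}\otimes\mathbb 1_T+\mathbb 1_{S\cap T}\otimes\mathbb 1_{T\setminus S}+[S\cap T].$$

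Thus every elementary kernel is a combination of at most $18$ sign kernels, with absolute coefficients summing to at most $5$.

To add a term $c\pi$, take weight $2|c|$ from the tied order and sort $B$ by the order with sign kernel $-\operatorname{sgn}(c)\pi$. The weighted reversal kernel of that portion changes from $|c|$ to $|c|+c\pi$. The total weight needed is at most $w$. □

The same replacement orders can treat any number of tie classes at once, provided that the classes use the same kinds of kernels with the same coefficients. The sets and the orders $\pi$ may vary between classes.

*Proof of Theorem 2.* For the lower bound, choose $\mathbf x$ so that $\Psi(\mathbf x)$ has at least $1/(2\varepsilon)$ entries spaced $3\varepsilon$ apart. The entries of a representation of size $D$ take at most $2^D$ values.

For the upper bound, we achieve error $O(2^{-b})$ with $O(bL)$ orders. Here $L=b^3$ in general and $L=b^2$ in the polynomial case. We fix a small $\eta>0$ in Step 5. The constants $C,c>0$, and the implied constants in bounds on coefficients, are independent of $\eta$. Constants in counts of terms and in $O(2^{-b})$ may depend on $\eta$.

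**Step 1: layers.** Both $f$ and $h$ are log-concave [11], so $f$ and $\ell$ are nonincreasing on $[0,R)$. Also $f(\tau)\to0$ as $\tau\to R$, because $f$ is the autocorrelation of a square-integrable function. Cauchy's estimates give $|f'|\le Cf/\ell$, and hence $|\ell'|\le C$.

Choose $\tau_0<R$ with $f(\tau_0)=\eta^2f(0)$, and define the *level*

$$y(\tau)=\ln\big(h(\tau_0)/h(\tau)\big),$$

with $y=\infty$ on $[R,\infty)$. Since $y'=1/\ell$, the functions $h,f,\ell$ change by bounded factors when the level changes by a bounded amount. For small $\eta$, moving $\tau$ by $O(\eta\ell(\tau))$ changes its level by $O(\eta)$, and $\tau_0\ge c\,\ell(0)$.

Define $\tau_k$ by $y(\tau_k)=k$. Let $\delta_k$ be the largest power of two not exceeding $\eta\ell(\tau_k)$, so that $\delta_{k+1}\le\delta_k\le C\delta_{k+1}$. Take the partition of unity

$$\chi_0(y)=\min\big(1,(1-y)_+\big),\qquad\chi_k(y)=(1-|y-k|)_+\quad(k\ge1).$$

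Put $f_k=f\,\chi_k(y)$ and $h_k(\tau)=\int_\tau^\infty f_k$. Then $h=\sum_kh_k$, the function $f_0$ is nonincreasing, and each $f_k$ is Lipschitz with $|f_k'|\le Cf/\ell$. Moreover,

$$A:=\sum_{k\ge1}h_k(0)\le h(\tau_0)=\ell(\tau_0)f(\tau_0)\le2\eta\,\delta_0f(0)\le\eta^2. \tag{1}$$

**Step 2: orders on the integers.** For $m,j\ge1$, set

$$a_{k,m}=\int_{(m-1/2)\delta_k}^{(m+1/2)\delta_k}f_k,\qquad \varphi_k(j)=\frac{h_k((j-\frac12)\delta_k)+h_k((j+\frac12)\delta_k)}2 .$$

For $k\ge1$, give weight $a_{k,m}$ to each order of the triple with threshold $m$, restricted to $\mathbb Z$. By Lemma 1, the weighted reversal kernel at distance $j$ is $\varphi_k(j)$. The total weight is $w_k=3h_k(0)$, and only $O(1/\eta)$ thresholds occur.

For $k=0$, use the weights $a_{0,m}/4$ instead. This produces $\varphi_0/4$ with total weight at most $3/8$. To produce the rest, write

$$\varphi_0(j)=\sum_{m\ge2}\nu_m(m-j)_+,\qquad\nu_m=\tfrac12(a_{0,m-1}-a_{0,m+1})\ge0 .$$

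Give weight $3\nu_m/4$ to each of the $m$ binnings with cuts $m\mathbb Z+i$. Their total weight is at most $3/8$, because

$$\sum_m m\nu_m=\sum_ma_{0,m}+\tfrac12a_{0,2}\le h_0(0)\le\tfrac12 .$$

Add the natural order of $\mathbb Z$ to bring the weight of layer $0$ to $w_0=1-3A$. This layer has finitely many orders, and $\sum_kw_k=1$.

Extend $\varphi_k$ to $\mathbb Z$ by $\varphi_k(0)=w_k/2$ and $\varphi_k(-j)=w_k-\varphi_k(j)$.

**Step 3: rounding by digits.** Let $\beta_\kappa(z)=\lfloor2^\kappa z\rfloor\bmod2$ for $\kappa\ge1$. Pull back every order of layer $k$ through each of the maps

$$z_{k,\kappa}(s)=\lfloor s/\delta_k\rfloor+\beta_\kappa(s/\delta_k),$$

multiplying its weight by $2^{-\kappa}$. The total weight remains $1$. Layer $k$ now has weighted reversal kernel

$$H_k(s,t)=\sum_\kappa2^{-\kappa}\varphi_k\big(z_{k,\kappa}(t)-z_{k,\kappa}(s)\big).$$

The arguments of $\varphi_k$ have weighted mean exactly $\tau/\delta_k$. They belong to $\{j-1,j,j+1\}$, where $j=j_k=\lfloor t/\delta_k\rfloor-\lfloor s/\delta_k\rfloor$. Consequently,

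$$H_k=\varphi_k(j)+\Big(\frac\tau{\delta_k}-j\Big)\frac{\varphi_k(j+1)-\varphi_k(j-1)}2+\frac{\Delta^2\varphi_k(j)}2\,Q_k, \tag{2}$$

where $\Delta^2$ is the central second difference and

$$Q_k=\sum_\kappa2^{-\kappa}\big(\beta_\kappa(t/\delta_k)-\beta_\kappa(s/\delta_k)\big)^2 .$$

If $\tau\ge R$, then all the $H_k$ vanish, because $R-\tau_{k+1}\ge c\delta_k/\eta$. It remains to correct the residual $\rho=h-\sum_kH_k$ for $\tau<R$.

**Step 4: the residual on boxes.** Put $\omega_k=\delta_{k+1}/2$. A *$k$-box* is a nonempty set $X=(I\times J)\cap\{s<t\}$, where $I,J$ are half-open dyadic intervals of length $\omega_k$. Let $\tau_X\ge0$ be the distance between their left endpoints.

For $k=0,1,\dots$, select all $k$-boxes with $y(\tau_X)<k+\frac12$ that are not contained in a previously selected box. The selected boxes partition $\{0<\tau<R\}$. On a selected $k$-box,

$$y(\tau)\le k+\tfrac12+C\eta,\qquad\text{and}\qquad y(\tau)\ge k-\tfrac12-C\eta\ \text{ if }k\ge1. \tag{3}$$

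The second inequality holds because the enclosing $(k-1)$-box failed the level test.

*Claim.* On a selected $k$-box $X$, the residual is within $O(2^{-b})$ of a combination of $O(L)$ elementary kernels supported on $X$. Its absolute coefficients sum to at most $C\eta\,\delta_kf(\tau_X)$.

To prove this, put

$$M=\delta_k^2f(\tau_X)/\ell(\tau_X)\le C\eta\,\delta_kf(\tau_X).$$

First suppose that $\tau_X\ge4\delta_0$, which is automatic for $k\ge1$. Then $j_i\ge2$ for every layer $i$.

If $|i-k|\ge2$, then (3) shows that $f_i$ vanishes within distance $3\delta_i$ of $\tau$. Thus $H_i=h_i$ is constant on $X$.

If $|i-k|\le1$, then $j_i$ is constant on $X$. Taylor's theorem and the exact mean in Step 3 give $\Delta^2\varphi_i(j_i)=O(M)$ and $H_i-h_i=O(M)$. By (2), on $X$ we have

$$\rho=F(\tau)-\sum_{|i-k|\le1}q_iQ_i,\qquad q_i=O(M),\qquad F=O(M), \tag{4}$$

where $F$ is $h$ minus an affine function.

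Truncated at $\kappa=b$, each $Q_i$ is a combination of $2b$ kernels of the first kind, with coefficient sum at most $2$.

To treat $F$, let $u,v\in[0,1)$ be the relative positions of $s,t$ in $I,J$, and expand at $\tau_X$:

$$F(\tau)=\sum_{p\ge0}\gamma_p(v-u)^p .$$

For small $\eta$, Cauchy's estimates give $|\gamma_p|\le CM4^{-p}$ for $p\ge2$. The same bound holds for $p=0,1$, because $F=O(M)$ on $X$ and $v-u$ takes every value in $(0,1)$.

Truncate at degree $b$ and collect powers of $u$. This gives $\sum_{p\le b}u^pF_p(v)$, with $\sum_p\|F_p\|_\infty\le CM$. Expand $u^p$, and the positive and negative parts of $F_p/\|F_p\|_\infty$, to $b$ binary digits. Each product becomes a combination of $O(b^2)$ kernels of the first kind, with absolute coefficients summing to at most $2\|F_p\|_\infty$. There are at most $b+1$ products, and only boundedly many if $h$ is a polynomial. The total truncation error is $O(2^{-b})$.

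Now suppose that $\tau_X<4\delta_0$, so that $k=0$. We have $h_0=h-A$ on $[0,7\delta_0]$, and $w_0=1-3A$. Therefore

$$\varphi_0(j)=\tfrac12-j\delta_0f(0)+O(M+A)\qquad(-1\le j\le6).$$

It follows that $h-H_0$ has the form (4), with $M+A$ in place of $M$, and the same expansion applies.

The remaining term $\sum_{i\ge1}H_i$ is a combination of reversal kernels of total weight $3A$. Keeping only $i,\kappa\le b$ changes it by $O(2^{-b})$. On $X$, what remains is a combination of $O(b^2)$ kernels of the second kind, with absolute coefficients summing to at most $3A$. Now (1) and $f(\tau_X)\ge cf(0)$ complete the proof of the claim.

Define the *type* of a selected $k$-box by $k$, $\tau_X$ and the values $j_i$ with $|i-k|\le1$. Boxes of the same type receive the same kinds of kernels and the same coefficients in this construction.

**Step 5: cancelling the residual.** Let $X$ be a selected $k$-box with sides $I,J$. The map $z_{k,1}$ is constant on $I$ and on $J$. Let $m$ be the difference of its two values, replaced by $1$ if it is $0$.

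One of the two merges with threshold $m$ in layer $k$, pulled back with $\kappa=1$, has a tie class containing $I\cup J$. Assign $X$ to this order. We have $|m\delta_k-\tau_X|\le2\delta_k$, and by (3) the factor $\chi_k$ is at least $1/4$ on the interval defining $a_{k,m}$. The weight of the order is therefore at least

$$a_{k,m}/8\ge c\,\delta_kf(\tau_X).$$

The boxes assigned to one order have at most $C$ types. Each tie class has total length $2\delta_k$, so it contains at most $C$ of these boxes. Number the boxes within each class. Divide the weight of the order into at most $C^2$ equal parts, one for each combination of type and number.

Fix $\eta$ small enough that the coefficient sum in the claim is at most one tenth of such a part. Apply Lemma 2 to each part, in all tie classes at once. This adds $\rho+O(2^{-b})$ on every assigned box and changes nothing elsewhere. Each merge is replaced by $O(L)$ orders. The total reversal kernel is now $h+O(2^{-b})$ at every pair.

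Finally, discard the layers $k>b$ and the digits $\kappa>b$, whose total weight is $O(2^{-b})$. Each remaining layer has $O(b+L)$ orders. Breaking the remaining ties in both directions leaves $O(bL)$ total orders. Take $b=\log_2(1/\varepsilon)+O(1)$. □

## Identical vs. Item-Dependent Noise

Unimodality and independence alone do not allow such savings. To show this, we use a theorem of Alon [2]. Let a real $m\times m$ matrix have unit diagonal and off-diagonal entries of absolute value at most $\alpha$, where $1/(2\sqrt m)\le\alpha<1/4$. Then its rank is at least $c\log m/(\alpha^2\log(1/\alpha))$, for an absolute constant $c>0$.

**Theorem 3.** *Let $0<\varepsilon\le1/200$ and $n\ge\varepsilon^{-2}$. There are independent noise variables, each uniform or a mixture of two uniforms with a unimodal density, for which every $\varepsilon$-representation of $\Psi(\mathbf 0)$ has size*

$$\Omega\Big(\frac{\log n}{\varepsilon^2\log(1/\varepsilon)}\Big).$$

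*Proof.* Let $m=\lfloor n/3\rfloor$, and let $U_j$ be the uniform law on $[0,\varepsilon^{-j}]$. Give items $X_1,\dots,X_m$ the noise laws $\frac12U_{2t}+\frac12U_{2m+2t}$, for $t=1,\dots,m$. Give reference items $Y_3,Y_5,\dots,Y_{4m+1}$ the corresponding laws $U_j$. Give any remaining items the law $U_1$. All the densities are nonincreasing on $[0,\infty)$.

For $j<j'$, a draw from $U_j$ exceeds an independent draw from $U_{j'}$ with probability at most $\varepsilon/2$. View an $\varepsilon$-representation as a probability distribution $\mathbb Q$ on $D$ rankings. Its pairwise probabilities for the $X$ and $Y$ items are then within $\varepsilon$ of those in the ideal model where $U_j$ is replaced by the constant $j$.

Put $Z=Y_{2m+1}$. Call $X_t$ *high* if it is ranked above $Z$, and *low* otherwise. Each has probability within $\varepsilon$ of $\frac12$. Fix $s<t$, and put $Y=Y_{2s+1}$. Then $\mathbb Q(X_t\prec Y)\le\varepsilon$, and

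$$\mathbb Q(Y\prec X_s\prec Z)\le\mathbb Q(X_s\prec Z)-\mathbb Q(X_s\prec Y)+\mathbb Q(Z\prec Y)\le3\varepsilon .$$

So the probability that both items are low and $X_t\prec X_s$ is at most $4\varepsilon$.

Similarly, with $Y'=Y_{2m+2s+1}$, we have $\mathbb Q(Y'\prec X_s)\le\varepsilon$ and $\mathbb Q(Z\prec X_t\prec Y')\le3\varepsilon$. So the probability that both are high and $X_t\prec X_s$ is also at most $4\varepsilon$.

In the ideal model, $X_t\prec X_s$ has probability $1/4$. Hence

$$\big|\mathbb Q(X_s\text{ high},\,X_t\text{ low})-\tfrac14\big|\le9\varepsilon .$$

Let $v_t=1$ when $X_t$ is high and $v_t=-1$ otherwise. The last bound and the marginal bounds give $|\mathbb E_{\mathbb Q}v_sv_t|\le40\varepsilon$ for $s\ne t$. The matrix $(\mathbb E_{\mathbb Q}v_sv_t)$ has unit diagonal and rank at most $D$. Apply Alon's theorem with $\alpha=40\varepsilon$. □

## Conclusion

- For i.i.d. unimodal noise, the optimal worst-case error with $D$ equally weighted rankings is $\Theta(1/D)$, uniformly in the number of items and in the noise law.
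- For i.i.d. uniform, Gaussian and Gumbel noise, the optimal worst-case number of weighted rankings is $(\log(1/\varepsilon))^{\Theta(1)}$. The exact exponents remain open, and we have not optimized the constants.
- With item-dependent unimodal noise and $n\ge\varepsilon^{-2}$, Monte Carlo is optimal in the worst case up to a factor $\log(1/\varepsilon)$.
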